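\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\textbf{A Short Proof of the Complexity Bounds for a Metropolis-Based Non-Monotone Line-Search Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aminifard and Grapiglia showed that their non-monotone line-search method reaches an $\epsilon$-approximate stationary point within $\mathcal{O}(\epsilon^{-2})$ iterations if its decay parameter $\theta$ exceeds one, and within $\mathcal{O}(\epsilon^{-2/\theta})$ iterations if $\theta\in(0,1)$. We give a short, self-contained proof of this theorem, with the same assumptions and constants. One observation about the trial stepsizes replaces both the termination argument and the external stepsize lemma of the original proof. Both bounds are then read from one inequality, by deleting its negative term. An example shows that the exponent $2/\theta$ is sharp.
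\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation*}
\min_{x\in\mathbb{R}^{n}}\,f(x),
\end{equation*}
where $f$ is smooth and may have many local minimizers that are not global. To move away from such points, non-monotone line-search methods \cite{GLL,ZH} tolerate some growth of $f$. In the formulation of Sachs and Sachs \cite{SS}, a trial point $x_k^+=x_k+td_k$ along a descent direction $d_k$ is accepted if
\begin{equation}
f(x_k^+)\leq f(x_k)+\rho t\langle\nabla f(x_k),d_k\rangle+\nu_k(t),
\label{eq:test}
\end{equation}
where $\rho\in(0,1)$ and $\nu_k(t)\geq 0$. For instance, the rule of Grippo, Lampariello and Lucidi \cite{GLL} with memory $M$ takes $\nu_k(t)=f_{l(k)}-f(x_k)$, where
\begin{equation*}
f_{l(k)}=\max_{0\leq j\leq\min\{k,M\}}f(x_{k-j}).
\end{equation*}

Grapiglia and Sachs \cite{GS17} proved that $\mathcal{O}(\epsilon^{-2})$ iterations suffice to obtain $\|\nabla f(x_k)\|\leq\epsilon$ when the relaxation terms are summable. In \cite{GS21} they treated non-summable terms and introduced the Metropolis-based choice
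\begin{equation}
\nu_k(t)=\sigma\exp\left(-\max\left\{\theta,\,f(x_k^+)-f(x_k)\right\}\ln(k+1)\right),\qquad\sigma,\theta>0,
\label{eq:nuGS}
\end{equation}
with a bound of $\mathcal{O}(\epsilon^{-2(1+\theta)/\theta})$ iterations for $\theta\in(0,1]$. Aminifard and Grapiglia \cite{AG} later proposed
\begin{equation}
\nu_k(t)=\sigma\exp\left(-\max\left\{\theta,\,\frac{f_{l(k)}-f(x_k^+)}{\rho t\langle\nabla f(x_k),d_k\rangle}\right\}\ln(k+1)\right).
\label{eq:nuAG}
\end{equation}
Their main result \cite[Theorem 2.2]{AG} gives explicit bounds of order $\epsilon^{-2}$ for $\theta>1$ and $\epsilon^{-2/\theta}$ for $\theta\in(0,1)$. Their proof, the only one we know of, has six stages:
\begin{enumerate}
\item[(i)] termination of the line search is deduced from differentiability;
\item[(ii)] a lower bound on the first trial stepsize of each iteration is quoted from \cite[Lemma 2]{GS17};
\item[(iii)] that bound, taken at the next iteration, is transferred to the accepted stepsize;
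\item[(iv)] the acceptance inequalities are summed;
\item[(v)] a rate for the smallest gradient norm is derived, with a separate estimate of $\sum k^{-\theta}$ for each range of $\theta$;
\item[(vi)] the rate is used to show that the iteration count is finite, and is then inverted, by contradiction when $\theta<1$.
\end{enumerate}

Here we prove the same theorem in two short steps and quote no result. The first step does the work of (i)--(iii), including that of the external lemma. The second keeps the summation (iv) and bounds the iteration count directly, with no intermediate rate.

The gain lies in the smaller number of steps, and the tools themselves are known. Combining a stepsize bound with a telescoping sum is the plan of \cite{GS17,GS21,AG}, and the splitting into two halves that we use for $\theta<1$ appears in \cite[Theorem 2.7]{GS21} and in \cite{AG}. The argument that a stepsize which shrinks only after a failed test cannot become small is classical. It is used by Nesterov \cite{Nes13} for Lipschitz estimates, and it is routine in direct search (see, e.g., \cite[Lemma 3.2]{DTV}). Following the stepsize from trial to trial is also the viewpoint of Cartis and Scheinberg \cite{CS}. Finally, the last inequality in \eqref{eq:reject} below is the usual descent lemma \cite[Lemma 1.2.3]{Nes04}.

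Section 2 recalls the method and contains the whole proof. Section 3, on which the proof does not depend, gives an example on which the order $\epsilon^{-2/\theta}$ is attained.

\section{The Method and its Complexity Guarantees}

We first describe the idea. Since the maximum in \eqref{eq:nuAG} is at least $\theta$,
\begin{equation}
0\leq\nu_k(t)\leq\sigma(k+1)^{-\theta}.
\label{eq:nu}
\end{equation}
Nothing else about the relaxation term is needed. The left inequality implies that only long steps are rejected, so the stepsize never becomes small. The right inequality limits the total growth of $f$.

To exploit the first fact, we write the method of \cite{AG} with one stepsize variable $t$, kept through the whole run.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} The method of Aminifard and Grapiglia \cite{AG}
\\[0.12cm]
\textbf{Step 0.} Choose $x_0\in\mathbb{R}^n$, $\alpha_0,\sigma,\theta>0$, $\beta,\rho\in(0,1)$ and an integer $M\geq1$. Put $k:=0$ and $t:=\alpha_0$.
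\\[0.1cm]
\textbf{Step 1.} Stop if $\nabla f(x_k)=0$. Otherwise, pick $d_k$ with $\langle\nabla f(x_k),d_k\rangle<0$.
\\[0.1cm]
\textbf{Step 2.} As long as $x_k^+=x_k+td_k$ violates \eqref{eq:test}, with $\nu_k(t)$ given by \eqref{eq:nuAG}, reject $t$ and put $t:=\beta t$.
\\[0.1cm]
\textbf{Step 3.} Accept $x_{k+1}=x_k+td_k$. Put $t:=t/\beta$ and $k:=k+1$, and return to Step 1.
\end{mdframed}

This is only a change of notation. The values of $t$ tested at iteration $k$ are the numbers $\beta^i\alpha_k$, $i=0,\ldots,i_k$, of \cite{AG}, and Step 3 is the update $\alpha_{k+1}=\beta^{i_k-1}\alpha_k$. The stop in Step 1 is implicit in \cite{AG}, since a stationary point has no descent direction. The assumptions are also those of \cite{AG}:
\\[0.2cm]
\textbf{A1.} $f$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|$ for some $L>0$ and all $x,y\in\mathbb{R}^n$.
\\[0.2cm]
\textbf{A2.} $f$ is bounded below on $\mathbb{R}^n$ by a real number $f_{low}$.
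\\[0.2cm]
\textbf{A3.} For some $c_1,c_2>0$, all search directions satisfy
\begin{equation*}
\langle\nabla f(x_k),d_k\rangle\leq-c_1\|\nabla f(x_k)\|^2\quad\text{and}\quad\|d_k\|\leq c_2\|\nabla f(x_k)\|.
\end{equation*}
We write $g_k=\nabla f(x_k)$ and $\Delta=f(x_0)-f_{low}$, and we use the constant of \cite{AG},
\begin{equation}
\tilde{L}=\max\left\{\frac{1}{\rho\beta\alpha_0c_1},\ \frac{L}{2\rho(1-\rho)\beta}\left(\frac{c_2}{c_1}\right)^2\right\}.
\label{eq:L}
\end{equation}

\begin{lemma}\label{lem:step}
Under A1 and A3, we have $t\geq1/(\rho c_1\tilde{L})$ throughout the run of Algorithm 1. In particular, Step 2 always ends.
\end{lemma}

\begin{proof}
If $t$ is rejected at iteration $k$, then A3, $\nu_k(t)\geq0$ and A1 give
\begin{equation}
\begin{split}
(1-\rho)c_1t\|g_k\|^2\leq(\rho-1)t\langle g_k,d_k\rangle
&<f(x_k+td_k)-f(x_k)-t\langle g_k,d_k\rangle\\
&=\int_0^t\langle\nabla f(x_k+sd_k)-g_k,d_k\rangle\,ds
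\leq\frac{Lc_2^2t^2}{2}\|g_k\|^2,
\end{split}
\label{eq:reject}
\end{equation}
so $t>\tau:=2(1-\rho)c_1/(Lc_2^2)$. Now $t$ starts at $\alpha_0$, and it decreases only at a rejection, which leaves it above $\beta\tau$. Hence $t\geq\min\{\alpha_0,\beta\tau\}\geq1/(\rho c_1\tilde{L})$ at all times. Step 2 ends, because otherwise $t$ would tend to zero.
\end{proof}

For $\epsilon>0$, let $T(\epsilon)=\inf\{k\geq0:\|\nabla f(x_k)\|\leq\epsilon\}$, with $\inf\emptyset=+\infty$. We can now prove the main theorem of \cite{AG}.

\begin{theorem}[{\cite[Theorem 2.2]{AG}}]\label{thm:main}
Under A1--A3, for every $\epsilon>0$ the iterates of Algorithm 1 satisfy
\begin{equation}
T(\epsilon)\leq
\begin{cases}
\left[\tilde{L}\Delta+\dfrac{\tilde{L}\sigma\theta}{\theta-1}\right]\epsilon^{-2},&\text{if }\theta>1,\\[0.45cm]
\max\left\{2\tilde{L}\Delta\,\epsilon^{-2},\ \left[\dfrac{2\tilde{L}\sigma}{1-\theta}\right]^{1/\theta}\epsilon^{-2/\theta}\right\},&\text{if }\theta\in(0,1).
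\end{cases}
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
It suffices to prove the bound for every integer $T$ with $1\leq T\leq T(\epsilon)$. Put $\delta=\epsilon^2/\tilde{L}$. For $k<T$ we have $\|g_k\|>\epsilon$, so by Lemma \ref{lem:step}, A3, \eqref{eq:test} and \eqref{eq:nu}, the accepted stepsize $t$ satisfies
\begin{equation*}
\delta\leq\rho c_1t\|g_k\|^2\leq f(x_k)-f(x_{k+1})+\sigma(k+1)^{-\theta}.
\end{equation*}
Adding these inequalities, and using A2 and $(k+1)^{-\theta}\leq\int_k^{k+1}s^{-\theta}ds$ for $k\geq1$, we get
\begin{equation}
\delta T\leq\Delta+\sigma+\sigma\int_1^Ts^{-\theta}\,ds
=\Delta+\frac{\sigma\theta}{\theta-1}+\frac{\sigma T^{1-\theta}}{1-\theta}.
\label{eq:key}
\end{equation}
The two fractions have opposite signs; delete the negative one. If $\theta>1$, what remains is the first bound in \eqref{eq:main}. If $\theta<1$, one of the two remaining terms is at least $\delta T/2$. Thus $T\leq2\Delta/\delta$ or $T^\theta\leq2\sigma/((1-\theta)\delta)$, which is the second bound.
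\end{proof}

The argument gives slightly more than \eqref{eq:main}. It applies to every relaxation term satisfying \eqref{eq:nu}, such as \eqref{eq:nuGS}. Also, since the lemma yields $t\geq\min\{\alpha_0,\beta\tau\}$, the factor $\beta$ may be removed from the first entry of \eqref{eq:L}. Finally, the inequality in \eqref{eq:key} holds for $\theta=1$, a case that \cite[Theorem 2.2]{AG} leaves out, and there it reads $\delta T\leq\Delta+\sigma(1+\ln T)$. Applying $1+\ln u\leq u$ to $u=\delta T/(2\sigma)$ gives $\delta T/2\leq\Delta+\sigma\ln(2\sigma/\delta)$, and so
\begin{equation*}
T(\epsilon)\leq2\tilde{L}\left[\Delta+\sigma\max\left\{0,\ \ln\frac{2\tilde{L}\sigma}{\epsilon^2}\right\}\right]\epsilon^{-2}\qquad\text{if }\theta=1.
\end{equation*}

\section{Worst-Case Example}

One may ask whether a longer proof, using the exact form of \eqref{eq:nuAG}, could lower the exponent $2/\theta$ for $\theta\in(0,1)$. The following example shows that it could not. Take $\alpha_0=1$ and $\beta=\rho=1/2$, as in the experiments of \cite{AG}, with any $\sigma$ and $M$. On $\mathbb{R}$, let
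\begin{equation*}
f(x)=\frac{x^2}{2},\qquad x_0=\sqrt{\sigma},\qquad d_k=-\gamma_kx_k,\qquad\gamma_k=1+\left(\frac{k+1}{k+2}\right)^{\theta/2}\in(1,2).
\end{equation*}
Then A1--A3 hold with $L=1$, $f_{low}=0$, $c_1=1$ and $c_2=2$. With $u=t\gamma_k$, the test \eqref{eq:test} becomes
\begin{equation}
\frac{u(u-1)}{2}\,x_k^2\leq\nu_k(t).
\label{eq:ex}
\end{equation}

We claim that $x_k^2=\sigma(k+1)^{-\theta}$ and that iteration $k$ starts with $t\in\{1,2\}$. This is true for $k=0$; assume it for some $k$.
\begin{itemize}
\item If $t=2$, then $u>2$, so the left side of \eqref{eq:ex} exceeds $x_k^2$. As $\nu_k(2)\leq x_k^2$ by \eqref{eq:nu}, this stepsize is rejected and $t$ becomes $1$.
\item If $t=1$, then $1<u<2$, so the left side of \eqref{eq:ex} is below $x_k^2$, and $f(x_k^+)<f(x_k)\leq f_{l(k)}$. The fraction in \eqref{eq:nuAG} is then negative, so $\nu_k(1)=x_k^2$ and this stepsize is accepted.
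\end{itemize}
Therefore $x_{k+1}^2=(\gamma_k-1)^2x_k^2=\sigma(k+2)^{-\theta}$, and iteration $k+1$ starts with $t=2$. This proves the claim. Since $f'(x_k)=x_k$, it follows that
\begin{equation*}
T(\epsilon)\geq\sigma^{1/\theta}\epsilon^{-2/\theta}-1\qquad\text{for all }\epsilon>0.
\end{equation*}

\section{Conclusion}

We have proved the complexity theorem of Aminifard and Grapiglia \cite{AG}, with its original constants, directly from A1--A3. The proof rests on two facts: the stepsize decreases only when it exceeds a fixed threshold, and the acceptance tests add up to \eqref{eq:key}, which contains both ranges of $\theta$. It needs no external lemma, no separate differentiability argument for termination and no intermediate convergence rate. For $\theta\in(0,1)$, the example of Section 3 shows that the resulting order $\epsilon^{-2/\theta}$ cannot be improved under these assumptions.

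\end{document}
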